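# A Regularity Threshold for the Wasserstein Scale Reduction Factor of Dimension-Independent MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the large-sample behavior of the Wasserstein multivariate potential scale reduction factor (MPSRF), which Cao, O'Leary-Roseberry, and Ghattas introduced to compare Markov chain Monte Carlo (MCMC) methods for infinite-dimensional Bayesian inverse problems. Let $\lambda_j$ be the eigenvalues of the Gaussian prior and $N$ the number of samples. For sufficiently mixing samplers of preconditioned Crank–Nicolson type, the diagnostic has its finite-dimensional order $N^{-2}$ if and only if $\sum_j j\lambda_j<\infty$. Its order is $N^{-2}\log N$ when $\lambda_j\sim Lj^{-2}$, and $N^{-\alpha}$ when $\lambda_j\sim Lj^{-\alpha}$ with $1<\alpha<2$. These two cases include the bi-Laplacian priors in two and three dimensions. In both we find the leading constant exactly. It is deterministic, and it depends on the likelihood and the sampler only through the step size and the law of the accept/reject sequence. Consequently, the diagnostic can favor a sampler with an arbitrarily larger Monte Carlo error. Smoothing the samples with the square root of the prior covariance restores the finite-dimensional behavior for every Gaussian prior.

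**Keywords:** inverse problem, MCMC, convergence diagnostic, Bures–Wasserstein distance, random matrix

## 1 Introduction

### 1.1 Comparing MCMC methods on function spaces

When the unknown in a Bayesian inverse problem is a function, the posterior is often sampled by the preconditioned Crank–Nicolson method (pCN, Cotter et al., 2013) or by one of its geometric refinements (Beskos et al., 2017). Choosing among these methods calls for a diagnostic that makes sense on a Hilbert space. The MPSRF of Brooks and Gelman (1998) does not, because it inverts an empirical covariance of finite rank.

Cao et al. (2024, Section 6.2.1) use instead the Wasserstein distance between two centered Gaussians, one with the within-chain covariance and one with the pooled covariance. They interpret faster decay of this *Wasserstein MPSRF* as faster mixing, and they use it to compare samplers driven by neural operators with several baselines. We ask how fast this statistic decays and which property of the sampler it measures.

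### 1.2 Three regimes

The answer depends on the regularity of the prior.

| Prior eigenvalues | Order of the diagnostic | Leading coefficient | Bi-Laplacian prior |
|---|---|---|---|
| $\sum_j j\lambda_j<\infty$ | $N^{-2}$ | random | 1D |
| $\lambda_j\sim Lj^{-2}$ | $N^{-2}\log N$ | deterministic | 2D |
| $\lambda_j\sim Lj^{-\alpha}$, $1<\alpha<2$ | $N^{-\alpha}$ | deterministic | 3D, with $\alpha=4/3$ |

The last column follows from Weyl's law. Both numerical examples of Cao et al. (2024) lie in the middle row.

In the first row, the coefficient responds to the autocorrelation time of every linear functional. In the other two rows, the statistic is dominated by high-frequency modes about which the data say almost nothing. These modes take a pCN step whenever a proposal is accepted, so the coefficient records only the size and timing of the moves.

### 1.3 Literature review

- *Scale reduction factors.* These diagnostics originate with Gelman and Rubin (1992). The closest analysis is that of Vats and Knudson (2021), who relate a version of the MPSRF to the effective sample size in fixed dimension. Brown (2026) exhibits false positives of the scalar diagnostic for independence samplers in growing dimension. The effect found here is different, as it concerns stationary chains on a fixed target and persists as their length tends to infinity. We know of no earlier analysis of the Wasserstein MPSRF.

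- *Empirical Wasserstein distances between Gaussians.* Rippl et al. (2016) prove limit laws in fixed dimension. Tiomoko and Couillet (2019) use random matrix theory when the dimension is proportional to the sample size. Minh (2021) gives finite-sample bounds for covariance operators. Those works treat independent samples. Here the two covariances are built from the same dependent samples.

- *Dimension-independent MCMC.* Spectral gaps for pCN are established by Hairer et al. (2014) and, more recently, by Kim and Rao (2026). We require only polynomial strong mixing.

### 1.4 Contributions

- *Threshold and exact constants.* Theorems 6–8 establish the table and identify all three coefficients.
- *Decoupling of high modes.* Proposition 4 shows that, up to a small relative entropy per step, the high modes are independent Gaussian processes given the accept/reject sequence. The likelihood may depend on all modes.
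- *Consequences for ranking samplers.* Corollary 10 gives an arbitrarily large ranking error, and Corollary 11 gives a modified statistic that always lies in the first regime.

### 1.5 Layout of the paper

Section 2 fixes the setting, and Section 3 presents three tools. Section 4 states the limit theorems, and Section 5 draws their consequences. All proofs are in the appendices.

## 2 Preliminaries: Samplers and the diagnostic

### 2.1 Notations

- $\mathscr M$ is a real, separable, infinite-dimensional Hilbert space. We write $\preceq$ for the operator order and $\mathcal W+t$ for $\mathcal W+tI$.
- $\mathsf B(\mathcal W,\mathcal V)=\operatorname{Tr}\big(\mathcal W+\mathcal V-2(\mathcal W^{1/2}\mathcal V\mathcal W^{1/2})^{1/2}\big)$ is the squared 2-Wasserstein distance between $\mathcal N(0,\mathcal W)$ and $\mathcal N(0,\mathcal V)$.
- There are $n_c\ge2$ chains of length $n$. Limits are taken as $n\to\infty$ with $n_c$ fixed, and
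$$N=n_cn,\qquad N'=N-n_c,\qquad q=n_c-1,\qquad b=\frac{n_c+1}{n_c-1}.$$
- Unless stated otherwise, constants $c,C$ and those in $\lesssim$ may depend on the prior, the posterior, the sampler and $n_c$, but not on $n$.

### 2.2 Bayesian inverse problem

The prior is $\mu=\mathcal N(0,\mathcal C)$, where $\mathcal C$ is injective and trace class, with decreasing eigenvalues $\lambda_j$ and orthonormal eigenvectors $\eta_j$. The posterior is
$$\mu^y(dm)=z^{-1}e^{-\Phi(m)}\mu(dm),\qquad 0\le\Phi<\infty .$$
Its mean and covariance are $m_y$ and $\mathcal C_y$.

Put $\xi_j(m)=\lambda_j^{-1/2}\langle m,\eta_j\rangle$ and $\xi_v=\sum_jv_j\xi_j$. For a unit vector $v\in\ell^2$, the posterior density of $\xi_v$ is at most $z^{-1}$ times the standard normal density. Hence each moment of $\xi_v$ is bounded above and its variance is bounded below, uniformly in $v$. In particular,
$$c\,\mathcal C\preceq\mathcal C_y\preceq z^{-1}\mathcal C. \tag{1}$$

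### 2.3 Samplers of pCN type

Let $P$ be a $\mu^y$-invariant Markov kernel with stationary chain $(M_i)$. The pCN proposal is $Q_s(m,\cdot)=\mathcal N(sm,(1-s^2)\mathcal C)$. We take $0\le s<1$, which corresponds to step sizes $0<\triangle t\le4$ through $s=(4-\triangle t)/(4+\triangle t)$.

**Assumption 1 (pCN type).** With $P_0(m,\cdot)=\frac12\delta_m+\frac12Q_s(m,\cdot)$,
$$\int \mathrm{KL}\big(P(m,\cdot)\,\|\,P_0(m,\cdot)\big)\,\mu^y(dm)<\infty .$$

**Assumption 2 (Mixing).** The strong mixing coefficients of $(M_i)$ satisfy $\mathfrak a(k)=O(k^{-\beta})$ for some $\beta>3$.

Both assumptions are in force from Section 2.4 onward. Reversibility is not required. Assumption 2 holds whenever $P$ has an absolute $L^2$ spectral gap.

**Proposition 1 (Samplers covered).**

1. Assumption 1 holds for pCN. It also holds for the surrogate mMALA sampler of Cao et al. (2024, Section 5), with or without delayed acceptance, for every reduced basis surrogate in $H^1_\mu$.
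2. If $\Phi$ is bounded, pCN has an absolute spectral gap. So does the delayed acceptance sampler, if in addition the surrogate misfit is bounded and the first-stage chain on the reduced space $\mathbb R^r$ has an absolute spectral gap.

### 2.4 The Wasserstein MPSRF

Let $(M_{i,k})_{i\le n}$, $k\le n_c$, be independent stationary chains, with means $\overline M_k$ and overall mean $\overline M$. Following Cao et al. (2024), define
$$\mathcal W=\frac1{N'}\sum_{i,k}(M_{i,k}-\overline M_k)^{\otimes2},\qquad 
\mathcal V=\frac{n-1}{n}\mathcal W+\frac b{n_c}\sum_k(\overline M_k-\overline M)^{\otimes2},$$
$$\widehat R_n=\mathsf B(\mathcal W,\mathcal V).\qquad\text{(Wasserstein MPSRF)}$$
This is their trace formula, so $\widehat R_n$ is a squared distance.

### 2.5 The accept/reject record

The *record* of a chain is the sequence $\mathbf 1\{M_{i+1}\ne M_i\}$. Let $J(i,i')$ be the number of moves between times $i$ and $i'$. Let $p=\mathbb P(M_2\ne M_1)$, which is positive by Assumption 2. With $0^0=1$, set
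$$T_n=\big(s^{J(i,i')}\big)_{i,i'\le n},\qquad 
\tau=1+2\sum_{k\ge1}\mathbb E\,s^{J(1,1+k)},\qquad 
\tau_0=\frac{1+s}{p(1-s)}=\frac4{p\,\triangle t}.$$

**Lemma 2 (Functionals of the record).** We have $\tau_0\le\tau<\infty$. Almost surely and locally uniformly in $\gamma>0$,
$$\frac1n\mathbf 1^T(I+\gamma T_n)^{-1}\mathbf 1\to\chi(\gamma),\qquad 
\frac1n\operatorname{Tr}T_n(I+\gamma T_n)^{-1}\to\omega(\gamma).$$
The limits are deterministic and continuous, $\gamma\omega(\gamma)$ is nondecreasing, and
$$\frac1{1+\gamma\tau}\le\chi(\gamma)\le\frac1{1+\gamma\tau_0},\qquad \frac1{1+\gamma\tau}\le\omega(\gamma)\le1. \tag{2}$$
Moreover, if $f\in L^2(\mu^y)$ and $\mathbf f=(f(M_i))_{i\le n}$, then $n^{-1}\mathbf f^T(I+\gamma T_n)^{-1}\mathbf 1$ converges almost surely to a constant.

The quantities $\tau,\tau_0,\chi,\omega$ depend only on $s$ and the law of the record.

## 3 The diagnostic as a random matrix functional

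### 3.1 A resolvent formula

Let $\mathcal X:\mathbb R^N\to\mathscr M$ have the samples as its columns. Its $j$th *row* $x_j\in\mathbb R^N$ lists the values of $\xi_j$ at the samples. Let $\Pi$ project $\mathbb R^N$ orthogonally onto the vectors that sum to zero on each chain.

A *contrast* is a vector equal to $\theta_k/\sqrt n$ on chain $k$, where $\sum_k\theta_k=0$, $\sum_k\theta_k^2=1$, and the $\theta_k$ do not depend on $n$. Choose orthonormal contrasts $a_1,\dots,a_q$, and put $u_l=\mathcal Xa_l$ and $\mathcal U=[u_1,\dots,u_q]$. With $r_n=1-1/n$ and $\varepsilon_n=b/N'$,
$$\mathcal W=\mathcal X\Pi\mathcal X^*/N',\qquad \mathcal V=r_n(\mathcal W+\varepsilon_n\mathcal U\mathcal U^*).$$
Write $D_n=\mathsf B(\mathcal W,\mathcal W+\varepsilon_n\mathcal U\mathcal U^*)$. Expanding the traces gives
$$\widehat R_n=\sqrt{r_n}\,D_n+(1-\sqrt{r_n})^2\operatorname{Tr}\mathcal W-(\sqrt{r_n}-r_n)\,\varepsilon_n\operatorname{Tr}\mathcal U\mathcal U^*. \tag{3}$$

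**Lemma 3 (Finite-rank formula).** Let $\psi(x)=x-\log(1+x)$ and $F(t)=\varepsilon_n\,\mathcal U^*\mathcal W(\mathcal W^2+t^2)^{-1}\mathcal U$. Then
$$D_n=\varepsilon_n\operatorname{Tr}\,\mathcal U^*\mathbf 1_{\{0\}}(\mathcal W)\,\mathcal U+\frac2\pi\int_0^\infty\operatorname{Tr}\psi(F(t))\,dt. \tag{4}$$

Expressing a sum of square roots as an integral of a log-determinant is an idea that goes back to Coulson (1940).

### 3.2 Decoupling of the high modes

Let $T$ be the $N\times N$ block diagonal matrix formed from the matrices $T_n$ of the chains. For $K\ge1$, define a comparison law $\mathbb P^K$ as follows. The rows $x_1,\dots,x_K$ have their true joint law. They determine the record, because under Assumption 1 a move almost surely changes $\xi_1$. Given these rows, the remaining rows are independent $\mathcal N(0,T)$ vectors.

**Proposition 4 (Decoupling).** There are numbers $\kappa_K\to0$ such that $\mathrm{KL}(\mathbb P\,\|\,\mathbb P^K)\le N\kappa_K$ for all $n\ge2$. Consequently, for any events $E_n$ and any $c>0$,
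$$\mathbb P^K(E_n)\le e^{-cN}\text{ for large }n\quad\Longrightarrow\quad\limsup_n\mathbb P(E_n)\le\kappa_K/c. \tag{5}$$

Thus Gaussian concentration estimates pass to the actual sampler whenever their exponent does not depend on $K$.

### 3.3 A lower bound on the within-chain covariance

**Proposition 5.** There are $\epsilon_0\in(0,1)$ and $C_*<\infty$ such that, with $t_n=N^{-1}\sum_{j>\epsilon_0N}\lambda_j$, the event
$$\Omega_n=\{\mathcal C\preceq C_*(\mathcal W+t_n)\}$$
has probability tending to one.

## 4 Asymptotics of the Wasserstein MPSRF

### 4.1 The threshold

Let $\Sigma$ be the covariance of the Gaussian limit of $\sqrt n(\overline M_1-m_y)$; see Lemma 12. Let $\mathcal Z=[Z_1,\dots,Z_q]$ have independent $\mathcal N(0,\Sigma)$ columns, and let $(\sigma_i,e_i)$ be the eigenpairs of $\mathcal C_y$.

**Theorem 6 (Threshold).** If $\sum_jj\lambda_j<\infty$, then $N^2\widehat R_n$ converges in distribution to the almost surely finite variable
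$$\mathcal R=\frac12\sum_{i,j}\frac{\langle e_i,(b\,\mathcal Z\mathcal Z^*-n_c\,\mathcal C_y)e_j\rangle^2}{\sigma_i+\sigma_j}.$$
If $\sum_jj\lambda_j=\infty$, then $N^2\widehat R_n\to\infty$ in probability.

The quadratic form in $\mathcal R$ is the Riemannian metric of the Wasserstein distance (Bhatia et al., 2019), as a finite-dimensional expansion would predict. For a unit vector $v\in\mathscr M$, let $\tau_v=\langle v,\Sigma v\rangle/\langle v,\mathcal C_yv\rangle$ be the integrated autocorrelation time in direction $v$. The Cauchy–Schwarz inequality gives
$$\mathcal R\ge\tfrac14\langle v,\mathcal C_yv\rangle\,(b\,\tau_vY_v-n_c)^2, \tag{6}$$
where $Y_v$ is chi-square with $q$ degrees of freedom. In this regime, therefore, a slow direction inflates the limit.

### 4.2 Critical priors

**Theorem 7 (Critical priors).** If $\lambda_j\sim Lj^{-2}$ with $L>0$, then
$$\frac{N^2}{\log N}\,\widehat R_n\to\frac\pi4\,q\,b^2L\,\tau^2\qquad\text{in probability.}$$

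### 4.3 Rough priors

Let $1<\alpha<2$. For $\zeta>0$, Lemma 2 shows that there is a unique $\gamma=\gamma(\zeta)>0$ with
$$\zeta\,\gamma^\alpha\,\omega(\gamma)^{\alpha-1}=\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^\alpha. \tag{7}$$
Put $g(\zeta)=1/\chi(\gamma(\zeta))-1$.

**Theorem 8 (Rough priors).** Let $\lambda_j\sim Lj^{-\alpha}$ with $L>0$ and $1<\alpha<2$. There is a unique positive measure $\rho$ on $[0,\infty)$ with $g(\zeta)=\int(w+\zeta)^{-1}\rho(dw)$. We have $N^\alpha\widehat R_n\to qL\,\Gamma$ in probability, where
$$\Gamma=b\,\rho(\{0\})+\frac2\pi\int_0^\infty\psi\Big(b\int\frac{w\,\rho(dw)}{w^2+t^2}\Big)dt. \tag{8}$$
Moreover, $\frac16\tau_0^\alpha\le\Gamma\le C_\alpha\tau^\alpha$, where $C_\alpha$ depends only on $\alpha$.

Under the hypotheses of Theorem 7 or 8, consider two samplers with the same prior, the same $s$ and the same law of the record. The ratio of their diagnostics tends to one, even if their likelihoods differ.

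**Remark 9 (Scope).** The statements in probability remain true for initial laws that are absolutely continuous with respect to $\mu^y$, since the path laws are then absolutely continuous. The theorems concern the undiscretized chain and give no rate for the remainder. In the critical case, the leading term exceeds the contribution of the low modes by only a factor $\log N$, so those modes can matter at practical chain lengths. We do not dispute the rankings in Cao et al. (2024), which are also supported by effective sample sizes.

## 5 Consequences for ranking samplers

The quantity $\operatorname{Tr}\Sigma=\lim_n n\,\mathbb E\|\overline M_1-m_y\|^2$ measures the Monte Carlo error of the posterior mean. The diagnostic is built from the dispersion of the chain means, yet it can order samplers opposite to this error.

**Corollary 10 (Ranking reversal).** Let $\lambda_j\sim Lj^{-\alpha}$ with $1<\alpha\le2$, and let $B>1$. There are a bounded Lipschitz parameter-to-observable map and two pCN samplers for the resulting posterior such that $\operatorname{Tr}\Sigma^{(1)}\ge B\operatorname{Tr}\Sigma^{(2)}$, while $\widehat R_n^{(1)}/\widehat R_n^{(2)}$ converges in probability to a constant smaller than $1/B$.

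The threshold also suggests a modification.

**Corollary 11 (Prior-smoothed MPSRF).** Compute the diagnostic from the samples $\mathcal C^{1/2}M_{i,k}$. For every prior as in Section 2.2, the convergence in distribution in Theorem 6 and the bound (6) then hold, with $\mathcal C_y$ and $\Sigma$ replaced by $\mathcal C^{1/2}\mathcal C_y\mathcal C^{1/2}$ and $\mathcal C^{1/2}\Sigma\,\mathcal C^{1/2}$.

For a bi-Laplacian prior, the smoothing costs one linear elliptic solve per distinct sample.

## 6 Conclusion

The Wasserstein MPSRF is well defined on function spaces, but it keeps its finite-dimensional scaling only when $\sum_jj\lambda_j<\infty$. For bi-Laplacian priors in two and three dimensions, its leading term sees the sampler only through the step size and the accept/reject record. After smoothing by $\mathcal C^{1/2}$, the leading term again responds to the autocorrelation time of every linear functional.

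## Appendix A. Proofs of Proposition 1, Lemma 3 and Proposition 4

**Proof [Proposition 1].** *Part I: Entropy.* Suppose $P$ proposes from $Q\ll Q_s$ and then accepts or stays. The density $dP/dP_0$ is at most $2$ at the current point and at most $2\,dQ/dQ_s$ elsewhere. Since $x\log x\ge-1/e$,
$$\mathrm{KL}(P\|P_0)\le\log2+1/e+\mathrm{KL}(Q\|Q_s).$$
This settles pCN. For surrogate mMALA, in the notation of Cao et al. (2024, Section 5), the formula for the relative entropy of Gaussians gives
$$\mathrm{KL}(Q\|Q_s)=\frac12\sum_{j\le r}\Big(\log(1+\widetilde d_j)-\frac{\widetilde d_j}{1+\widetilde d_j}\Big)+\frac{1-s}{2(1+s)}\|\widetilde{\mathcal A}(m)\|_{\mathcal C^{-1}}^2 .$$
The sum is at most the squared Frobenius norm of the surrogate Jacobian $\widetilde J_r(m)$. Since $\|(I+\widetilde J_r^T\widetilde J_r)^{-1}\widetilde J_r^T\|\le\frac12$, we also have
$$\|\widetilde{\mathcal A}(m)\|_{\mathcal C^{-1}}\le\|\Psi_r^*m\|+\tfrac12\|\widetilde{\mathcal G}(m)-y\|,$$
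where the last norm is noise-weighted. Both terms of the entropy are therefore integrable under $\mu$, and hence under $\mu^y$.

*Part II: Gaps.* Let $P,P'$ be reversible for measures $\nu,\nu'$ whose relative density is bounded above and below, and suppose $P\ge cP'$. Comparing the forms $\mathbb E(f(M_1)\pm f(M_2))^2$ shows that an absolute gap passes from $P'$ to $P$. For pCN, take $P'=Q_s$.

For delayed acceptance, let $P'$ omit the second stage. Its invariant measure is the product of the reduced surrogate posterior and the prior on the complement, and the complement takes a pCN step at each acceptance. Let $P_r$ be the reduced kernel and $\varrho$ its rejection probability. Testing the gap of $P_r$ on indicators of small sets gives $\|\varrho\|_\infty<1$. On functions of Wiener chaos order $k$ in the complement, $P'$ acts as $s^kP_r+(1-s^k)\varrho$. This equals $P_r$ for $k=0$, and it has norm at most $s+(1-s)\|\varrho\|_\infty<1$ for $k\ge1$. ∎

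**Proof [Lemma 3].** All operators have finite rank. Use $\pi\sqrt x=\int_0^\infty\log(1+x/t^2)\,dt$ and $\det(I+AB)=\det(I+BA)$ to obtain
$$\operatorname{Tr}\big(\mathcal W^2+\varepsilon_n\mathcal W^{1/2}\mathcal U\mathcal U^*\mathcal W^{1/2}\big)^{1/2}-\operatorname{Tr}\mathcal W=\frac1\pi\int_0^\infty\log\det(I+F(t))\,dt.$$
Thus $D_n=\varepsilon_n\operatorname{Tr}\mathcal U^*\mathcal U-\frac2\pi\int_0^\infty\log\det(I+F)\,dt$. Finally, $\frac2\pi\int_0^\infty w(w^2+t^2)^{-1}dt=\mathbf 1\{w>0\}$. ∎

**Proof [Proposition 4].** Relative entropy adds over independent chains, so consider one chain. Let $\mathbb Q$ be the law of the $P_0$-chain started from $\mu$. Under $\mathbb Q$, the rows are independent $\mathcal N(0,T_n)$ vectors given the record.

Let $\mathcal E_n$ be $\mathrm{KL}(\mathbb P\|\mathbb Q)$ for paths of length $n$, and let $\mathcal E_n^K$ be the same quantity for the first $K$ rows. By Assumption 1 and the bound $\mathcal E_1\le\log(1/z)$, these are finite. The chain rule gives
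$$\mathrm{KL}(\mathbb P\|\mathbb P^K)=\mathcal E_n-\mathcal E_n^K,\qquad \mathcal E_n=\mathcal E_1+(n-1)(\mathcal E_2-\mathcal E_1).$$
The first $K$ coordinates form a Markov chain under $\mathbb Q$ and a stationary process under $\mathbb P$. By convexity of relative entropy, conditioning on only the latest value, instead of the whole past, can only decrease a term in the chain rule. Hence $\mathcal E_n^K\ge\mathcal E_1^K+(n-1)(\mathcal E_2^K-\mathcal E_1^K)$. As $\mathcal E_1^K\le\mathcal E_1$, for $n\ge2$ we get
$$\mathcal E_n-\mathcal E_n^K\le n\kappa_K,\qquad \kappa_K:=\mathcal E_2-\mathcal E_2^K.$$
Relative entropy is continuous along increasing $\sigma$-algebras, so $\kappa_K\to0$. Implication (5) follows from the standard entropy inequality (Kipnis and Landim, 1999, Appendix 1)
$$\mathbb P(E)\log\frac1{\mathbb P^K(E)}\le\mathrm{KL}(\mathbb P\|\mathbb P^K)+\log2.\qquad∎$$

## Appendix B. Moment estimates and proofs of Lemma 2 and Proposition 5

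Let $\bar\xi_v$ be $\xi_v$ centered under $\mu^y$. A *normalized sum* is a variable $\sum_{i,k}c_{i,k}(f(M_{i,k})-\mathbb Ef)$ with deterministic $|c_{i,k}|\le n^{-1/2}$, where $f=\xi_v$ or $f=\bar\xi_v\bar\xi_{v'}$ for unit vectors $v,v'$. Each $\xi_j(u_l)$ is a normalized sum.

**Lemma 12.**

1. Uniformly, normalized sums have variance $O(1)$, and any four have joint cumulant $O(1/n)$.
2. We have $\tau<\infty$, and $\mathbb E\,\xi_i(u_l)\xi_j(u_{l'})-\tau\delta_{ij}\delta_{ll'}\to0$ as $\min(i,j,n)\to\infty$.
3. If deterministic weights $w_j=w_j(n)\ge0$ sum to one and $\max_jw_j\to0$, then $\sum_jw_j\xi_j(u_l)\xi_j(u_{l'})\to\tau\delta_{ll'}$ in $L^2$.
4. We have $\mathcal W\to\mathcal C_y$ almost surely in trace norm, $\mathcal U\to\mathcal Z$ in distribution, and $\Sigma\preceq C\,\mathcal C$.
5. We have $\mathcal C_y-\mathcal C=\mathcal C^{1/2}\mathcal K\mathcal C^{1/2}$ with $\mathcal K$ compact.

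**Proof.** *Item 1.* Fix $\beta'\in(3,\beta)$. The inequality of Davydov (1968) bounds the covariance of variables $X,Y$ separated by $k$ steps by $C\,\mathfrak a(k)^{1-2/r}\|X\|_r\|Y\|_r$ for $r>2$. All moments are uniformly bounded, so such covariances are $O(k^{-\beta'})$ for products of our functions.

A joint cumulant is a polynomial in mixed moments, and it vanishes if its arguments split into two independent groups. At four times whose largest consecutive gap is $k\geq1$, it is therefore $O(k^{-\beta'})$. There are $O(nk^2)$ such quadruples, and summing proves the claim.

*Item 2.* Apply Proposition 4 to paths of a fixed length. Pinsker's inequality and the uniform moment bounds give, for each $k\ge0$,
$$\operatorname{Cov}\big(\xi_i(M_1),\xi_j(M_{1+k})\big)-\delta_{ij}\,\mathbb E\,s^{J(1,1+k)}\to0\qquad\text{as }\min(i,j)\to\infty.$$
The covariances are uniformly $O(k^{-\beta'})$. Hence $\tau<\infty$, and dominated convergence applies to the sum over lags.

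*Item 3.* For centered variables,
$$\operatorname{Cov}(XY,X'Y')=\mathbb E[XX']\,\mathbb E[YY']+\mathbb E[XY']\,\mathbb E[YX']+\operatorname{cum}(X,Y,X',Y'). \tag{9}$$
For fixed $K$, the pairs with $i=j$ or $\min(i,j)\le K$ have vanishing total weight $\sum w_iw_j$. By items 1 and 2, the mean converges and the variance vanishes.

*Item 4.* The first claim is the ergodic theorem. Finite-dimensional projections of $\sqrt n(\overline M_k-m_y)$ are asymptotically Gaussian by the central limit theorem of Ibragimov (1962), which requires an $r$th moment and $\sum_k\mathfrak a(k)^{1-2/r}<\infty$ for some $r>2$. By item 1, the modes beyond $K$ contribute $O(\sum_{j>K}\lambda_j)$ to the second moment, which gives tightness. Item 1 also bounds $\Sigma$.

*Item 5.* The operator $\mathcal K$ is bounded by (1). As in item 2, $\operatorname{Var}\xi_v\to1$ as $K\to\infty$, uniformly over unit vectors $v$ supported on $j>K$. The compression of $\mathcal K$ to these modes thus tends to zero in norm, and it differs from $\mathcal K$ by finite rank. ∎

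**Proof [Lemma 2].** The range of $T_n$ consists of the vectors that are constant between moves. On this range, the pseudoinverse $T_n^+$ gives the precision form of a stationary autoregression:
$$v^TT_n^+v=\frac{v_1^2+v_n^2}2+\sum_{i<n:\,M_{i+1}\ne M_i}\frac{s(v_{i+1}-v_i)^2+\frac12(1-s)^2(v_i^2+v_{i+1}^2)}{1-s^2}.$$
Also,
$$\mathbf f^T(I+\gamma T_n)^{-1}\mathbf f=\min_{v\in\operatorname{ran}T_n}\big\{\|\mathbf f-v\|^2+\gamma^{-1}v^TT_n^+v\big\}. \tag{10}$$
Delete the boundary term $(v_1^2+v_n^2)/2$. The resulting minimum is superadditive in the time interval and is at most $\|\mathbf f\|^2$. By the subadditive ergodic theorem (Kingman, 1968), its ratio to $n$ converges almost surely to a constant.

Clipping $v$ at $\max_i|f(M_i)|$ increases no term. The deletion therefore changes the minimum by at most $\gamma^{-1}\max_if(M_i)^2$, which is $o(n)$ almost surely. This gives $\chi$, and polarization gives the last assertion of the lemma.

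Splitting $T_n$ into two diagonal blocks is a perturbation of rank at most two. By interlacing, it changes $\operatorname{Tr}\gamma T_n(I+\gamma T_n)^{-1}$ by at most two. This trace plus two is thus subadditive, which gives $\omega$ and the monotonicity of $\gamma\omega(\gamma)$. Both sequences of functions are locally equi-Lipschitz in $\gamma$, so the convergence is locally uniform.

We have $\operatorname{Tr}T_n=n$ and $\mathbb E\operatorname{Tr}T_n^2\le\mathbb E\,\mathbf 1^TT_n\mathbf 1\le n\tau$. These give $\omega\le1$ and, by Jensen's inequality, both lower bounds in (2). Since $n^{-1}\mathbf 1^TT_n^+\mathbf 1\to1/\tau_0$, restricting (10) to constant $v$ gives the upper bound on $\chi$. In particular, $\tau_0\le\tau$. ∎

Besides Gaussian concentration, we use two bounds for standard Gaussian matrices $Z$ (Halko et al., 2011, Section 10.1 and Appendix A). First,
$$\mathbb E\|AZB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|, \tag{11}$$
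which extends to infinitely many rows by monotone convergence. Second, if $Z$ is $3N\times N$ and $x\ge1$, then
$$\mathbb P\big(s_{\min}(Z)\le\sqrt N/(3x)\big)\le x^{-2N}. \tag{12}$$

**Proof [Proposition 5].** Let $\nabla$ take successive differences within each chain, so that $\nabla^T\nabla\preceq4\Pi$. Apart from zero rows and columns, each block of $\nabla T\nabla^T$ is the covariance of the increments of a stationary autoregression. Their spectral density is at most $4(1-s)/(1+s)$. Hence $\|\nabla T\nabla^T\|\le4$, and the trace is $2(1-s)$ times the number of moves.

*Part I: Low modes.* Restricted to $\{M_1\ne M_2\}$, the law of $(M_1,M_2)$ has mass $p$ and is absolutely continuous with respect to $\mu\otimes Q_s$. Under the latter measure, $\xi_v(M_2)-\xi_v(M_1)\sim\mathcal N(0,2(1-s))$ for every unit $v$. By absolute continuity, there is a $\delta>0$ such that
$$\mathbb P\big(|\xi_v(M_2)-\xi_v(M_1)|>\delta\big)\ge p/2\qquad\text{for all unit }v.$$
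The ergodic theorem now gives $0<c_1<C_1$, independent of $K$, such that the following event has probability tending to one for each $K$:
$$\operatorname{Tr}\nabla T\nabla^T\ \text{ and }\ \Big\|\sum_{j\le K}v_j\nabla x_j\Big\|^2\ \text{ lie in }[c_1^2N,C_1^2N]\text{ for all unit }v\in\mathbb R^K.$$
We work under $\mathbb P^K$, conditionally on first $K$ rows in this event.

*Part II: Intermediate modes.* Put $j_0=\lceil3\epsilon_0N\rceil$ and $Yv=\sum_{j\le j_0}v_j\nabla x_j$. For unit $v$, the vector $Yv$ is Gaussian, with covariance at most $4I$ and second moment in $[c_1^2N,C_1^2N]$. Thus $\|Yv\|/\sqrt N\in[c_1/2,2C_1]$ except with probability $e^{-cN}$.

Take a union bound over a $c_1/(16C_1)$-net of the sphere, of size at most $(48C_1/c_1)^{j_0}$. If $\epsilon_0$ is small, then except with probability $e^{-cN/2}$ we have $\|Y\|\le4C_1\sqrt N$, and hence $\|Yv\|\ge\frac14c_1\sqrt N\|v\|$ for all $v$.

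*Part III: High modes.* We have $\lambda_{j_0+1}\le t_n/\epsilon_0$. By (11) and Gaussian concentration, the map $v\mapsto\sum_{j>j_0}\sqrt{\lambda_j}\,v_j\nabla x_j$ has norm at most $C\sqrt{Nt_n}$, except with probability $e^{-N}$. Combining the two bounds, for all $m\in\mathscr M$,
$$2\langle m,\mathcal Wm\rangle^{1/2}\ge\frac{\|\nabla\mathcal X^*m\|}{\sqrt N}\ge\frac{c_1}4\Big(\sum_{j\le j_0}\lambda_j\langle m,\eta_j\rangle^2\Big)^{1/2}-C\sqrt{t_n}\,\|m\|.$$
Together with $\lambda_{j_0+1}\le t_n/\epsilon_0$, this yields $\Omega_n$. No constant depends on $K$, so we apply (5) and let $K\to\infty$. ∎

## Appendix C. Proofs of Theorems 6 and 7

By Lemma 12, the last two terms of (3) are $O_{\mathbb P}(N^{-2})$. Let $D_n[t',t'']$ be the part of (4) coming from $t\in[t',t'']$, including the kernel term when $t'=0$. Put
$$d(t)=\sum_j\frac{\lambda_j}{\lambda_j+t},\qquad H(t)=\operatorname{Tr}\mathcal U^*(\mathcal C+t)^{-1}\mathcal U=\sum_{l,j}\frac{\lambda_j}{\lambda_j+t}\,\xi_j(u_l)^2.$$
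Lemma 12(1) and Minkowski's inequality give $\mathbb EH(t)^2\lesssim d(t)^2$.

On $\Omega_n$ we have $(\mathcal W+t)^{-1}\preceq C(\mathcal C+t)^{-1}$ for $t\ge t_n$. Since $w/(w^2+t^2)\le2/(w+t)$, it follows that $\operatorname{Tr}F(t)\lesssim H(t)/N$ there. Using $\psi(x)\le x^2/2$,
$$\mathbb E\,\mathbf 1_{\Omega_n}D_n[t',t'']\lesssim N^{-2}\int_{t'}^{t''}d(t)^2\,dt\qquad(t'\ge t_n). \tag{13}$$
Near zero, integrating $F$ gives
$$D_n[0,t']=\varepsilon_n\operatorname{Tr}\,\mathcal U^*\tfrac2\pi\arctan(t'/\mathcal W)\,\mathcal U-\frac2\pi\int_0^{t'}\log\det(I+F(t))\,dt, \tag{14}$$
where $\arctan(t'/0)=\pi/2$. Now $\frac2\pi\arctan(t/w)\le2t/(w+t)$ and $d(t_n)\le2N$. Therefore
$$\mathbb E\,\mathbf 1_{\Omega_n}D_n[0,t_n]\lesssim t_nd(t_n)/N\lesssim t_n. \tag{15}$$

**Proof [Theorem 6].** Fix $\delta>0$. We have $\|F(t)\|\le\varepsilon_n\|\mathcal U\|^2/(2t)$, and $\psi(x)\sim x^2/2$ at zero. By Lemma 12(4) and the continuous mapping theorem, jointly with $(\mathcal W,\mathcal U)$,
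$$N^2D_n[\delta,\infty]\to\mathcal D_\delta:=\frac{b^2}\pi\int_\delta^\infty\big\|\mathcal Z^*\mathcal C_y(\mathcal C_y^2+t^2)^{-1}\mathcal Z\big\|_F^2\,dt$$
in distribution. Since $\int_0^\infty\frac{\sigma\sigma'\,dt}{(\sigma^2+t^2)(\sigma'^2+t^2)}=\frac\pi{2(\sigma+\sigma')}$,
$$\mathcal D_\delta\uparrow\mathcal D_0=\frac{b^2}2\sum_{i,j}\frac{\langle e_i,\mathcal Z\mathcal Z^*e_j\rangle^2}{\sigma_i+\sigma_j}\qquad\text{as }\delta\downarrow0.$$

*Part I: The convergent case.* Let $\nu(t)=\#\{j:\lambda_j>t\}$. Then $d(t)=\int_0^\infty\nu(tx)(1+x)^{-2}dx$, and Minkowski's inequality gives
$$\int_0^\infty d(t)^2dt\le\frac{\pi^2}4\int_0^\infty\nu(t)^2dt=\frac{\pi^2}4\sum_j(2j-1)\lambda_j<\infty.$$
Also, $N^2t_n\le\epsilon_0^{-1}\sum_{j>\epsilon_0N}j\lambda_j\to0$. By (13) and (15), $N^2D_n[0,\delta]$ vanishes in probability as $n\to\infty$ and then $\delta\to0$. By (1) and Lemma 12(4), $\mathbb E\mathcal D_0\lesssim\int d(t)^2dt<\infty$. Hence (3) gives the limit
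$$\mathcal D_0+\tfrac14n_c^2\operatorname{Tr}\mathcal C_y-\tfrac12n_cb\operatorname{Tr}\mathcal Z\mathcal Z^*=\mathcal R.$$

*Part II: The divergent case.* Since $D_n\ge D_n[\delta,\infty]$, it suffices to show that $\mathcal D_0=\infty$ almost surely. Keep only the $(1,1)$ entry in the Frobenius norm. By (1) and operator monotonicity of the inverse, in the sense of quadratic forms,
$$\frac{2\mathcal D_0}{b^2}\ge\big\langle Z_1^{\otimes2},(\mathcal C_y\otimes I+I\otimes\mathcal C_y)^{-1}Z_1^{\otimes2}\big\rangle\ge z\sum_{i,j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,\xi_i(Z_1)^2\xi_j(Z_1)^2.$$
By Lemma 12(2), there is a $K$ such that the Gaussian variables $\xi_j(Z_1)$, $j>K$, have variance at least $1/2$. Their densities are then uniformly bounded. For any event $E$ of positive probability, it follows that
$$\inf_{i,j>K}\mathbb E\,\mathbf 1_E\,\xi_i(Z_1)^2\xi_j(Z_1)^2>0.$$
The coefficients with $i,j>K$ sum to at least $\frac12\sum_{j>K}(j-K)\lambda_j=\infty$. Thus $\mathcal D_0$ is unbounded on every event of positive probability. ∎

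**Proof [Theorem 7].** Here $t_n\asymp N^{-2}$, and $d(t)\asymp\min(t^{-1/2},t^{-1})$. Fix $\delta\in(0,1)$ and put $I_n=[N^{-2+\delta},N^{-\delta}]$. By (13) and (15), the part of $D_n$ outside $I_n$ has expectation at most $CN^{-2}(1+\delta\log N)$ on $\Omega_n$.

*Part I: Replacing $\mathcal W$ by $\mathcal C$.* Take any sequence $t=t(n)\in I_n$. Then $d=d(t)\to\infty$ and $d/N\to0$. We claim that
$$\mathcal U^*\big[(\mathcal W-\mathrm it)^{-1}-(\mathcal C-\mathrm it)^{-1}\big]\mathcal U=o_{\mathbb P}(d). \tag{16}$$
Put $\Theta=(\mathcal C+t)^{1/2}$ and $v=(\mathcal C-\mathrm it)^{-1}u_l$, so that $\|\Theta v\|^2\le2H(t)=O_{\mathbb P}(d)$. On $\Omega_n$ we have $\|\Theta(\mathcal W-\mathrm it)^{-1}\Theta\|\le C$. By the resolvent identity, it suffices to show that $\|\Theta^{-1}(\mathcal W-\mathcal C)v\|=o_{\mathbb P}(\sqrt d)$.

With $\mathcal W^\circ=N^{-1}\sum_{i,k}(M_{i,k}-m_y)^{\otimes2}$, write
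$$r_n(\mathcal W-\mathcal C)=(\mathcal W^\circ-\mathcal C_y)+(\mathcal C_y-\mathcal C)+\Big(\frac{\mathcal C}n-\frac1{n_c}\sum_k(\overline M_k-m_y)^{\otimes2}\Big).$$
After multiplication by $\Theta^{-1}$ on both sides, the third term has norm $O_{\mathbb P}(d/N)$ by Lemma 12(1), which is enough.

The second term contributes at most $\|\mathcal K\mathcal C^{1/2}v\|$. The coordinates of $\mathcal C^{1/2}v$ are $w_j\xi_j(u_l)$, where $w_j=\lambda_j/(\lambda_j-\mathrm it)$. Each coordinate is $O_{\mathbb P}(1)$, and the norm is $O_{\mathbb P}(\sqrt d)$. Since $\mathcal K$ is compact, this contribution is $o_{\mathbb P}(\sqrt d)$.

For the first term, let $\Delta_{ij}$ be the normalized sum of $\bar\xi_i\bar\xi_j$ with coefficients $N^{-1/2}$. Then
$$\|\Theta^{-1}(\mathcal W^\circ-\mathcal C_y)v\|^2=\frac1N\sum_i\frac{\lambda_i}{\lambda_i+t}|Y_i|^2,\qquad Y_i=\sum_jw_j\Delta_{ij}\,\xi_j(u_l).$$
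Note that $|w_j|\le1$ and $\sum_j|w_j|\le\sqrt2\,d$. By Lemma 12(1), the covariance and cross-covariance matrices of $(\Delta_{ij})_j$ and $(\xi_j(u_l))_j$ have operator norm $O(1)$, uniformly in $i$. So do their entrywise products, by Schur's inequality. Thus (9) gives
$$\operatorname{Var}Y_i\lesssim d+d^2/n\lesssim d.$$
For a unit vector $c\in\ell^2$, the variable $\sum_ic_i\Delta_{ij}$ is again a normalized sum. By duality, $(\mathbb E\,\Delta_{ij}\xi_j(u_l))_i$ has $\ell^2$ norm $O(1)$ for each $j$, and so $\sum_i|\mathbb EY_i|^2\lesssim d^2$. The squared norm above therefore has expectation $O(d^2/N)=o(d)$. This proves (16).

*Part II: Integration.* Take real parts in (16) and apply Lemma 12(3). Since
$$\sum_j\frac{\lambda_j^2}{\lambda_j^2+t^2}\sim\sqrt{\frac Lt}\int_0^\infty\frac{dx}{1+x^4}=\pi\sqrt{\frac L{8t}},$$
we obtain $\sqrt t\,F(t)/\varepsilon_n\to\pi\tau\sqrt{L/8}\;I_q$ in probability.

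On $\Omega_n$, the left side is dominated by $CH(t)/d(t)$, which converges in $L^2$ by Lemma 12(3). After multiplication by $\mathbf 1_{\Omega_n}$, the convergence therefore holds in $L^2$. It is uniform over $I_n$ because the sequence $t(n)$ was arbitrary. Integrating against $dt/t$ gives
$$\frac{N^2}{\log N}\int_{I_n}\|F(t)\|_F^2\,dt\to(2-2\delta)\,\frac{\pi^2}8\,qb^2L\tau^2\qquad\text{in probability.}$$
Finally, on $\Omega_n$ we have $\sup_{I_n}\|F\|\lesssim H(N^{-2+\delta})/N=o_{\mathbb P}(1)$. Thus $\operatorname{Tr}\psi(F)=(\frac12+o_{\mathbb P}(1))\|F\|_F^2$ uniformly on $I_n$. Insert this in (4) and let $\delta\to0$. ∎

## Appendix D. Proof of Theorem 8

Long runs of rejections make $\|T\|$ large, so we need a random matrix estimate with no norm restriction on the deterministic matrix. Its proof uses the leave-one-out method (Silverstein and Bai, 1995).

**Lemma 13.** Suppose that $0\le\Lambda_j\le C_0/N$, that $\sum_j\Lambda_j\le C_0$, and that $\Lambda_j\ge1/(C_0N)$ for at least $4N$ indices. Let $G=\sum_j\Lambda_jz_jz_j^T$ with independent $z_j\sim\mathcal N(0,I_N)$. For every $N\times N$ matrix $A\succeq0$, there is a number $\gamma_A\in[1/C,C]$, measurable in $A$, such that
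$$\gamma_A=\sum_j\frac{\Lambda_j}{1+\Lambda_j\operatorname{Tr}A(I+\gamma_AA)^{-1}}+O(N^{-1/2}). \tag{17}$$
For every $\delta>0$, all large $N$ and all $v$,
$$\mathbb P\Big(\big|v^T(A+G^{-1})^{-1}v-v^T(A+\gamma_A^{-1})^{-1}v\big|>\delta\|v\|^2\Big)\le e^{-cN}.$$
The constants and the threshold for $N$ depend only on $C_0$ and $\delta$.

**Proof.** *Part I: The mean.* Let $G_j=G-\Lambda_jz_jz_j^T$. By (11), (12) and Gaussian concentration, $\|G\|$, $\|G^{-1}\|$ and $\|G_j^{-1}\|$ have bounded moments of each fixed order for large $N$. Each exceeds a suitable constant with probability at most $e^{-cN}$.

Put $R=(I+GA)^{-1}$ and $R_j=(I+G_jA)^{-1}$. Then $0\preceq AR\preceq G^{-1}$ and $R=I-GAR$, and likewise for $R_j$. Hence $\|BR\|$ and $\|BR_j\|$ have bounded moments for $B\in\{I,A\}$. The Sherman–Morrison formula gives
$$Rz_j=\frac{R_jz_j}{1+\Lambda_jz_j^TAR_jz_j},\qquad R_j-R=\frac{\Lambda_jR_jz_jz_j^TAR_j}{1+\Lambda_jz_j^TAR_jz_j}.$$
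The second identity shows that $\|\operatorname{Tr}A(R_j-R)\|_{L^2}\lesssim N\Lambda_j$ and $\|\mathbb E\,B(R_j-R)\|\lesssim1/N$. By the Efron–Stein inequality, $\operatorname{Var}\operatorname{Tr}AR\lesssim N$. The conditional variance of $z_j^TAR_jz_j$ given $G_j$ is $2\|AR_j\|_F^2$. Together these give
$$\|z_j^TAR_jz_j-\mathbb E\operatorname{Tr}AR\|_{L^2}\lesssim\sqrt N.$$

Define $\gamma_A=\sum_j\Lambda_j/(1+\Lambda_j\mathbb E\operatorname{Tr}AR)$, which lies in $[1/C,C]$. In $BRG=\sum_j\Lambda_jBRz_jz_j^T$, use the first identity and replace each denominator by $1+\Lambda_j\mathbb E\operatorname{Tr}AR$. Testing against unit vectors and applying Cauchy–Schwarz yields
$$\mathbb E[BRG]=\gamma_A\mathbb E[BR]+E_B,\qquad\|E_B\|\lesssim N^{-1/2}.$$
Substituting $R=I-RGA$ and solving, we find
$$\mathbb E[RG]=(\gamma_A+E_I)(I+\gamma_AA)^{-1},\qquad\mathbb E[AR]=(I-E_A)A(I+\gamma_AA)^{-1}.$$
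The second equation gives (17). As $RG=(A+G^{-1})^{-1}$, the first identifies the mean of the quadratic form.

*Part II: Concentration.* For unit $v$, write
$$f=v^T(A+G^{-1})^{-1}v=\min_k\Big\{\|k\|^2+\sum_j\Lambda_j\langle z_j,v-A^{1/2}k\rangle^2\Big\}.$$
The optimal residual is $v-A^{1/2}k=G^{-1}(A+G^{-1})^{-1}v$, which has norm at most $\|G^{-1}\|\|G\|$. Use the minimizer for one array $(z_j)$ as a candidate for another. This shows that, on the set where $\|G\|,\|G^{-1}\|\le C$, the function $\sqrt f$ is $C'N^{-1/2}$-Lipschitz for the $\ell^2$ distance between arrays.

The parts of this set on which $f$ is at most, or at least, its median each have probability at least $1/4$. By Gaussian isoperimetry (Borell, 1975), their $\ell^2$ neighborhoods of radius $\delta'\sqrt N$ have probability at least $1-e^{-cN}$ for each fixed $\delta'>0$. So $f$ concentrates exponentially around its median. Since $0\le f\le\|G\|$, the median and the mean differ by $o(1)$. ∎

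**Proof [Theorem 8].** Put $t_*=LN^{-\alpha}$, so that $t_*\asymp t_n$. Fix $\zeta>0$ and a contrast $a$ with coefficients $\theta_k$. Let $\Lambda_j=\lambda_j/(N'\zeta t_*)$, and define the norm
$$\|m\|_*^2=\frac1{N'}\langle m,(\mathcal W+\zeta t_*)^{-1}m\rangle=\min_{h\in\operatorname{ran}\Pi}\Big\{\|h\|^2+\sum_j\Lambda_j\,\xi_j(m-\mathcal Xh)^2\Big\}.$$
Parts I–III show that $S:=\|\mathcal Xa\|_*^2\to g(\zeta)$ in probability.

*Part I: High modes.* For $\epsilon\in(0,1)$ and $K\ge0$, set
$$S_{\epsilon,K}=\min_{h\in\operatorname{ran}\Pi}\Big\{\|h\|^2+\frac1N\sum_{j\le K}\langle x_j,h\rangle^2+\sum_{j>\epsilon N}\Lambda_j\langle x_j,a-h\rangle^2\Big\}.$$
We call the middle term the penalty. Let $\overline S_K(\gamma)$ be the same minimum with the last sum replaced by $\gamma(a-h)^TT(a-h)$.

The first two terms define a positive definite matrix on $\operatorname{ran}\Pi$. Let $Q$ be its inverse there, extended by zero, and put $A=T^{1/2}QT^{1/2}$ and $v=T^{1/2}a$. Then $T-A$ has rank at most $K+n_c$, and $\mathbb E\|v\|^2\le\tau$.

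Under $\mathbb P^{K'}$ with $K'>K$, write $x_j=T^{1/2}z_j$ for $j>K'$. With $G=\sum_{j>\epsilon N}\Lambda_jz_jz_j^T$,
$$S_{\epsilon,K}=v^T(A+G^{-1})^{-1}v,\qquad\overline S_K(\gamma)=v^T(A+\gamma^{-1})^{-1}v.$$
We have $N\Lambda_j\sim\zeta^{-1}(j/N)^{-\alpha}$ uniformly over $j>\epsilon N$. Lemma 13 therefore applies conditionally on the first $K'$ rows, with an exponent independent of $K'$. By (5) with $K'\to\infty$, we get $S_{\epsilon,K}-\overline S_K(\gamma_A)\to0$ in $\mathbb P$-probability.

By (17), Lemma 2 and the rank bound, $\gamma_A$ converges almost surely to the solution $\gamma_\epsilon$ of
$$1=\int_\epsilon^\infty\frac{dx}{\gamma\zeta x^\alpha+\gamma\omega(\gamma)}.$$
The solution is unique because the right side is strictly decreasing in $\gamma$. At $\epsilon=0$ the equation is (7), and $\gamma_\epsilon\uparrow\gamma(\zeta)$ as $\epsilon\downarrow0$.

*Part II: The low modes cancel between chains.* The problem defining $\overline S_0(\gamma)$ separates over chains. Let $T^{(k)}$ be the $k$th block of $T$, and put $\varphi_k=(I+\gamma T^{(k)})^{-1}\mathbf 1$ and $\chi_k=\mathbf 1^T\varphi_k/n$. On chain $k$, the minimizer is $h^0=\theta_kn^{-1/2}(\mathbf 1-\varphi_k/\chi_k)$, and
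$$\overline S_0(\gamma)=\sum_k\theta_k^2(1/\chi_k-1)\to1/\chi(\gamma)-1.$$
For fixed $j$, with $x_j^{(k)}$ the restriction of $x_j$ to chain $k$,
$$n^{-1/2}\langle x_j,h^0\rangle=\sum_k\theta_k\cdot\frac1n\big\langle x_j^{(k)},\mathbf 1-\varphi_k/\chi_k\big\rangle.$$
By Lemma 2, the factors multiplying $\theta_k$ converge to a common constant. This constant need not vanish, but $\sum_k\theta_k=0$, so the sum tends to zero. The penalty at $h^0$ thus vanishes in the limit, and $\overline S_K(\gamma)$ has the same limit as $\overline S_0(\gamma)$. The convergence is locally uniform by monotonicity in $\gamma$. For every $K\ge0$, we conclude that
$$S_{\epsilon,K}\to1/\chi(\gamma_\epsilon)-1\qquad\text{in probability.} \tag{18}$$

*Part III: Removing the cutoff.* Dropping terms gives $S\ge S_{\epsilon,0}$. For the reverse bound, let $h$ minimize $S_{\epsilon,K}$ with $K\ge1$. Let $m'$ be the projection of $\mathcal X(a-h)$ onto the modes $j\le\epsilon N$. Using $h$ as a candidate gives $\|\mathcal Xa-m'\|_*^2\le S_{\epsilon,K}$. On $\Omega_n$ we have $\mathcal C\preceq C_\zeta(\mathcal W+\zeta t_*)$. The triangle inequality therefore yields
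$$\sqrt S\le\sqrt{S_{\epsilon,K}}+\Big(\frac{C_\zeta}{N'}\sum_{j\le\epsilon N}\langle x_j,a-h\rangle^2\Big)^{1/2}.$$
The penalty at $h$ is at most $S_{\epsilon,K}-S_{\epsilon,0}$, which tends to zero by (18). Also $\langle x_j,a\rangle=O_{\mathbb P}(1)$. Hence the terms $j\le K$ contribute $o_{\mathbb P}(1)$.

Under $\mathbb P^K$, condition on the rows $j\le K$ and $j>\epsilon N$, which determine $h$. The remaining variables $\langle x_j,a-h\rangle$ are independent centered Gaussians, with variance
$$(a-h)^TT(a-h)\le\|G^{-1}\|\,S_{\epsilon,K}.$$
The rows $N<j\le5N$ alone bound $\|G^{-1}\|$ through (12). By a chi-square tail bound,
$$\frac1N\sum_{K<j\le\epsilon N}\langle x_j,a-h\rangle^2\le C_\zeta'\,\epsilon\,S_{\epsilon,K}$$
except with $\mathbb P^K$-probability $e^{-c_\epsilon N}$. Here $C'_\zeta$ does not depend on $\epsilon$ or $K$, and $c_\epsilon$ does not depend on $K$. Apply (5), let $K\to\infty$, and then let $\epsilon\to0$. This proves $S\to g(\zeta)$.

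*Part IV: Passing to the diagnostic.* Define positive matrix-valued measures on $[0,\infty)$ by
$$\rho_n(E)=(N't_*)^{-1}\,\mathcal U^*\mathbf 1_E(\mathcal W/t_*)\,\mathcal U.$$
By polarization, $\int(w+\zeta)^{-1}\rho_n(dw)\to g(\zeta)I_q$ in probability.

Put $x=\tau\gamma(\zeta)$. From (2) and (7), $g(\zeta)\le x$ and $x^\alpha(1+x)^{1-\alpha}\le C_\alpha\tau^\alpha/\zeta$. Hence
$$g(\zeta)\le C_\alpha\,\tau\,\zeta^{-1/\alpha}\qquad(\zeta\ge\tau^\alpha). \tag{19}$$

Every subsequence has a further subsequence along which the transforms converge almost surely for all rational $\zeta>0$. Along it, the measures $\rho_n(dw)/(1+w)$ have bounded mass on the compact space $[0,\infty]$. Their limit points have no mass at infinity, because $g(\zeta)\to0$ as $\zeta\to\infty$. By uniqueness of Stieltjes transforms, they converge weakly to $I_q\,\rho(dw)/(1+w)$, with $\rho$ as in the theorem.

Fix $\ell>0$. The functions $(1+w)\arctan(\ell/w)$ and $(1+w)w/(w^2+t^2)$ are continuous on $[0,\infty]$, and the second is at most $1+1/(2t)$. Moreover, $F(t_*t)=b\int w(w^2+t^2)^{-1}\rho_n(dw)$. By (14) and dominated convergence, $D_n[0,\ell t_*]/(qt_*)$ converges in probability to (8) with the outer integral restricted to $[0,\ell]$.

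Since $d(t)\lesssim t^{-1/\alpha}$, the bound (13) gives $\mathbb E\,\mathbf 1_{\Omega_n}D_n[\ell t_*,\infty]\lesssim\ell^{1-2/\alpha}t_*$ for large $\ell$. Letting $\ell\to\infty$ and using (3) proves $N^\alpha\widehat R_n\to qL\Gamma$.

*Part V: Bounds on $\Gamma$.* Split the integral in (8) at $\tau^\alpha$, and use the scalar inequalities that gave (13) and (15). By (19),
$$\Gamma\le2b\,\tau^\alpha g(\tau^\alpha)+\frac{4b^2}\pi\int_{\tau^\alpha}^\infty g(t)^2\,dt\le C_\alpha\tau^\alpha,$$
where we used $b\le3$.

For the lower bound, convexity gives $\operatorname{Tr}\psi(F)\ge\sum_l\psi(F_{ll})$. Lemma 3, whose proof also applies to a single column, then gives $D_n\ge\sum_l\mathsf B(\mathcal W,\mathcal W+\varepsilon_nu_l^{\otimes2})$.

Put $u=\sqrt{\varepsilon_n}\,u_l$, $v=(\mathcal W+\zeta t_*)^{-1}u$ and $\sigma=\langle u,v\rangle$, so that $\sigma\to bg(\zeta)$. Both $\langle v,\mathcal Wv\rangle$ and $\zeta t_*\|v\|^2$ are at most $\sigma$. Projection onto the line spanned by $v$ contracts the Wasserstein distance, so
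$$\mathsf B(\mathcal W,\mathcal W+u^{\otimes2})\ge\frac{\big(\sqrt{\langle v,\mathcal Wv\rangle+\sigma^2}-\sqrt{\langle v,\mathcal Wv\rangle}\big)^2}{\|v\|^2}\ge\zeta t_*\big(\sqrt{1+\sigma}-1\big)^2.$$
By (2) and (7), $g(\zeta)\ge\tau_0\gamma(\zeta)\ge\tau_0\zeta^{-1/\alpha}$. The choice $\zeta=\tau_0^\alpha$ gives $\Gamma\ge(\sqrt2-1)^2\tau_0^\alpha\ge\tau_0^\alpha/6$. ∎

## Appendix E. Proofs of Corollaries 10 and 11

**Proof [Corollary 10].** For large $\ell$, take the map $\mathcal G(m)=\ell\,(\ell-|\xi_1(m)|)_+$, the datum $y=0$, and unit noise variance. Then $\Phi=\mathcal G^2/2$ is bounded and is $\ell^3$-Lipschitz in $\xi_1$. Also $z\ge\mu(|\xi_1|>\ell)\ge e^{-0.55\ell^2}$. By Proposition 1, every pCN sampler satisfies both assumptions.

*Sampler 1.* Take $\sqrt{1-s^2}=\ell^{-3}$, and let $\Xi$ be the standard normal innovation proposed for $\xi_1$. Suppose $|\Xi|\le1$. If $|\xi_1|\le2\ell$, the proposal changes $\xi_1$ by at most $2\ell^{-3}$. Otherwise the proposal has zero misfit. The acceptance probability from every state is thus at least $0.68\,e^{-2}>1/11$. Hence $\mathbb E\,s^{J(1,1+k)}\le(1-(1-s)/11)^k$, and $\tau^{(1)}\le44\ell^6$.

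A sign change of $\xi_1$ requires either $|\xi_1|\le\ell/2$, where $\Phi\ge\ell^4/8$, or $|\Xi|\ge\ell^4/4$. For $f=\operatorname{sign}\xi_1$, this gives $\langle f,(I-P)f\rangle\le e^{-\ell^4/10}$ in $L^2(\mu^y)$. Both $f$ and $\xi_1$ are centered, and $\langle\xi_1,f\rangle\ge1$. By reversibility and Cauchy–Schwarz, the asymptotic variance of $\xi_1$ is
$$2\langle\xi_1,(I-P)^{-1}\xi_1\rangle-\operatorname{Var}\xi_1\ge2e^{\ell^4/10}-z^{-1}.$$
Thus $\operatorname{Tr}\Sigma^{(1)}\ge\lambda_1e^{\ell^4/10}$.

*Sampler 2.* Take $s=0$. Then $P(m,\cdot)\ge z\mu^y$, so the spectral gap is at least $z$. By (1), $\operatorname{Tr}\Sigma^{(2)}\le2z^{-2}\operatorname{Tr}\mathcal C$. Splitting the integral at $|\xi_1|=0.9\ell$ gives
$$p\le z^{-1}\Big(\int e^{-\Phi/2}d\mu\Big)^2\le z^{-1}\big(2e^{-0.405\ell^2}+e^{-\ell^4/400}\big)^2\le e^{-\ell^2/4}.$$
Hence $\tau^{(2)}\ge\tau_0^{(2)}\ge e^{\ell^2/4}$.

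As $\ell\to\infty$, the ratio $\operatorname{Tr}\Sigma^{(1)}/\operatorname{Tr}\Sigma^{(2)}$ diverges. By Theorems 7 and 8, the limit of $\widehat R_n^{(1)}/\widehat R_n^{(2)}$ is at most $C_\alpha(\ell^6e^{-\ell^2/4})^\alpha$, which tends to zero. ∎

**Proof [Corollary 11].** The injective map $\mathcal C^{1/2}$ carries the problem to one with prior covariance $\mathcal C^2$. It preserves the coordinates $\xi_j$ and both assumptions. Since $j\lambda_j\le\operatorname{Tr}\mathcal C$, we have $\sum_jj\lambda_j^2\le(\operatorname{Tr}\mathcal C)^2<\infty$, and Theorem 6 applies. ∎
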